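\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Sharp bounds for all vertex solutions of linear diophantine equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
{\small Consider an integer system $Ax=b$ of $m$ independent equations in $n$ unknowns. Write $M$ for its set of nonnegative integer solutions and $d$ for the largest absolute value of an $m\times m$ minor of $(A\;b)$. Veselov proved the conjecture of Borosh and Treybig that a nonempty $M$ contains a point with all coordinates at most $d$. We prove that \emph{every} vertex of $\conv(M)$ has this property. More generally, every $x\in M$ satisfies $x_i\le q(x)d$, where $q(x)$ counts the ways of writing $x$ as the midpoint of two points of $M$. These bounds are sharp. They remove the factor $n+1$ from the classical bound for optimal solutions of integer programs.}
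\bigskip

\centerline{\bf Introduction}
\medskip

Fix $A\in\mathbf Z^{m\times n}$ of rank $m$ and $b\in\mathbf Z^m$. Put $N=\{1,\dots,n\}$ and $M=\{x\in\mathbf Z^n\mid Ax=b,\ x\ge0\}$, and assume $M\ne\emptyset$. Let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$. Let $d_b$ be the largest absolute value of an $m\times m$ minor of $(A\;b)$ that uses the column $b$, and put $d=\max\{\Delta,d_b\}$.

Borosh and Treybig [1] conjectured that some point of $M$ has all coordinates at most $d$. Veselov [2] proved this, and remarked that such a point can be found among the vertices of $\conv(M)$. We show that all vertices satisfy the bound, as a case of an inequality valid for every solution.

For $x\in M$ let $q(x)$ be the number of unordered pairs $\{x',x''\}$ of points of $M$ with $x'+x''=2x$, the pair $x'=x''=x$ included. This number is finite, and $q(x)=1$ at every vertex of $\conv(M)$.

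\begin{theorem}
Every $x\in M$ satisfies
\begin{align}
x_i&\le\max\{d_b,\Delta-1\}+(q(x)-1)\Delta\le q(x)\,d &&(i\in N),\label{max}\\
\|x\|_p&\le(m+1)^{1/p}\,q(x)\,d &&(1\le p<\infty).\label{lp}
\end{align}
In particular, every vertex $x$ of $\conv(M)$ satisfies $x_i\le d$ for all $i\in N$, and $x_1+\dots+x_n\le(m+1)d$.
\end{theorem}

Thus any linear function that is bounded above on $M$ attains its maximum at a point with coordinates at most $d$. Equality occurs in (\ref{max}) for every value of $q(x)$, and the constant in (\ref{lp}) is best possible for all $m$ and $p$.

The classical estimate for an arbitrary vertex is $x_i\le(n+1)d$. It comes from the method of von zur Gathen and Sieveking [3]; see also [4, Theorem 17.1]. Proximity theorems give $x_i\le d+\frac{4(n-m)+2}{9}\Delta$ for $n-m\ge2$ [5], and $x_i\le d+\sqrt{\det AA^T}-1$ [6]. Bounds on the number of nonzero coordinates allow one to replace $n-m$ by $\Delta-1$ or by $O(m+\log\Delta)$; see [7, Section 2]. Each of these estimates can exceed $d$ by an arbitrarily large factor. The bound $d$ was known for one equation [8] and for two equations [9], where it holds for all componentwise minimal solutions.

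Theorem 1 is deduced from the next statement. A \emph{basis} is a set $B\subseteq N$ of size $m$ such that the submatrix $A_B$ formed by the corresponding columns is nonsingular.

\begin{theorem}
For every $x\in M$ there is a basis $B$ such that
\begin{equation}\label{sum}
\sum_{j\notin B}x_j\le q(x)\,|\det A_B|-1.
\end{equation}
\end{theorem}

Gomory [10] obtained this inequality, with $q(x)=1$, for the vertices of a corner polyhedron. There $B$ is given and the constraints $x_k\ge0$, $k\in B$, are dropped. Two consequences of (\ref{sum}) were known for the vertices of $\conv(M)$. Gribanov, Malyshev and Shumilov [11] showed that $x_j\le\Delta-1$ for all $j$ outside some basis. Kuhlmann and Weismantel [7] showed that at most $m+\Delta-1$ coordinates are nonzero.

The proof is closest to that of [7]. The lemma below is taken from that paper, where it is combined with the pigeonhole principle to find a lattice vector with entries $0,\pm1$. We apply it after multiplying the $j$th column of $A$ by $x_j+1$, a scaling that also occurs in the volume estimates of [6]. The basis then depends on the solution, and the $j$th column can contribute $x_j$ points, rather than one, to a count of residue classes in the manner of Gomory.

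In all statements about $Ax=b$ the minors may be divided by the greatest common divisor $g$ of the $m\times m$ minors of $A$. Indeed, if the columns of $G$ form a basis of the lattice $A\mathbf Z^n$, then $|\det G|=g$, and $G^{-1}Ax=G^{-1}b$ is an integer system with the same solutions.

\medskip
\noindent{\it Notation.} The columns of $A$ are $a_1,\dots,a_n$. Once a basis $B$ is chosen,

$D=|\det A_B|$, so that $1\le D\le\Delta$;

$x^B$ is the real solution of $Ax=b$ that vanishes outside $B$;

$r^j$, for $j\notin B$, is the real solution of $Ar=0$ that has $j$th coordinate $1$ and vanishes outside $B\cup\{j\}$.

\noindent Every real solution of $Au=0$ equals $\sum_{j\notin B}u_jr^j$. By Cramer's rule,
\begin{equation}\label{cramer}
|x^B_i|\le d_b/D,\qquad |r^j_i|\le\Delta/D\qquad(i\in N,\ j\notin B).
\end{equation}
\medskip

\centerline{\bf The proof of Theorem 2}
\medskip

We need the following form of [7, Lemma 2], which builds on work of Camion and of Bland and Cho. It is stated there for the dual matrix, so we include the proof.

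\begin{lemma}
Let $W$ be a real $m\times n$ matrix of rank $m$. There are a basis $B$ of $W$ and signs $\varepsilon_j=\pm1$, $j\notin B$, such that the entries $t_{kj}$ $(k\in B,\ j\in N)$ of $T=W_B^{-1}W$ satisfy
$$|t_{kj}|\le1,\qquad|\varepsilon_it_{ki}-\varepsilon_jt_{kj}|<2\qquad(k\in B;\ i,j\notin B).$$
\end{lemma}

\begin{proof}
Let $R$ be the row space of $W$ and let $f\in\mathbf R^n$. For each basis $B$ exactly one vector $\lambda^B\in f+R$ vanishes on $B$. For $j\notin B$ its coordinate $\lambda^B_j=f_j-\sum_{k\in B}f_kt_{kj}$ is a nonzero linear form in $f$. Hence we can fix $f$ so that $\lambda^B_j\ne0$ for all bases $B$ and all $j\notin B$.

Call a basis \emph{maximal} if $|\det W_B|$ is as large as possible. Among the maximal bases choose $B$ with the largest Euclidean norm $\|\lambda^B\|_2$. Put $\lambda=\lambda^B$ and $\varepsilon_j=\sign\lambda_j$. Exchanging $k\in B$ for $j\notin B$ multiplies $|\det W_B|$ by $|t_{kj}|$, so $|t_{kj}|\le1$.

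Suppose that the second inequality fails for some $k,i,j$. After interchanging $i$ and $j$ if necessary, we have $t_{ki}=\varepsilon_i$ and $t_{kj}=-\varepsilon_j$. Then $B'=(B\setminus\{k\})\cup\{i\}$ and $B''=(B\setminus\{k\})\cup\{j\}$ are maximal bases. Row $k$ of $T$ is a nonzero vector $\rho\in R$ that vanishes on $B\setminus\{k\}$. The vector $\lambda-|\lambda_i|\rho$ vanishes on $B'$, and $\lambda+|\lambda_j|\rho$ vanishes on $B''$. Therefore
$$\lambda^{B'}=\lambda-|\lambda_i|\rho,\qquad\lambda^{B''}=\lambda+|\lambda_j|\rho.$$
So $\lambda$ lies strictly between two distinct points $\lambda^{B'}$ and $\lambda^{B''}$. One of them has larger Euclidean norm than $\lambda$, contrary to the choice of $B$.
\end{proof}

Now fix $x\in M$. Put $w_j=x_j+1$ for $j\in N$, and give $\mathbf R^n$ the norm
$$\|z\|=\max_{j\in N}\frac{|z_j|}{w_j}.$$
An integer vector with $\|z\|<1$ has $|z_j|\le x_j$ for all $j$. Hence
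\begin{equation}\label{short}
z\in\mathbf Z^n,\quad Az=0,\quad\|z\|<1\qquad\Longrightarrow\qquad x+z\in M,\quad x-z\in M.
\end{equation}

1. Apply the lemma to $W=(w_1a_1\;\dots\;w_na_n)$, which has the same bases as $A$. We shall show that the resulting $B$ satisfies (\ref{sum}). For $k\in B$ and $j\notin B$ we have
$$t_{kj}=\frac{w_j}{w_k}(A_B^{-1}a_j)_k=-\frac{w_j}{w_k}\,r^j_k.$$
Put $s^j=\varepsilon_jw_jr^j$. The ratio $s^j_k/w_k$ equals $-\varepsilon_jt_{kj}$ for $k\in B$, equals $\varepsilon_j$ for $k=j$, and is zero for all other $k$. So the lemma gives
\begin{equation}\label{norms}
\|s^j\|=1,\qquad\|s^i-s^j\|<2\qquad(i,j\notin B).
\end{equation}

2. Let $X$ consist of $0$ and the points
$$\tau\varepsilon_jr^j=\frac{\tau}{w_j}\,s^j,\qquad j\notin B,\quad\tau\in\mathbf Z\setminus\{0\},\quad-\frac{w_j}2<\tau\le\frac{w_j}2.$$
For each $j$ there are exactly $w_j-1=x_j$ admissible values of $\tau$. The vectors $r^j$ are linearly independent, so
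$$|X|=1+\sum_{j\notin B}x_j.$$

We claim that $\|y-y'\|<1$ for all $y,y'\in X$. By (\ref{norms}), each point of $X$ has norm at most $1/2$. Equality holds only at points of the form $s^j/2$, because the value $\tau=-w_j/2$ is excluded. If $y$ or $y'$ has norm less than $1/2$, the claim follows from the triangle inequality. Otherwise $y-y'=(s^i-s^j)/2$ for some $i,j\notin B$, and the claim follows from (\ref{norms}).

3. Assign to $y\in X$ the class of the integer vector $\sum_{j\notin B}y_ja_j$ in the group $\mathbf Z^m/A_B\mathbf Z^m$, which has order $D$. Suppose that $y$ and $y'$ receive the same class, and put $z=y-y'$. Then $Az=0$, and the coordinates of $z$ outside $B$ are integers. Its coordinates in $B$ form the vector $-A_B^{-1}\sum_{j\notin B}z_ja_j$, so they are integers too. By step 2 and (\ref{short}), $x\pm z\in M$.

List the points of $X$ in one class in increasing lexicographic order as $y^1,\dots,y^l$. Then
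$$\{x+(y^\nu-y^1),\ x-(y^\nu-y^1)\},\qquad\nu=1,\dots,l,$$
are pairs of points of $M$ with sum $2x$. They are distinct, since the lexicographic maximum of the $\nu$th pair is $x+y^\nu-y^1$. Hence $l\le q(x)$. Summing over the classes gives $|X|\le q(x)D$, which is (\ref{sum}). \qed
\bigskip

\centerline{\bf The proof of Theorem 1}
\medskip

Let $x\in M$ and $q=q(x)$, and take $B$ from Theorem 2. Then
\begin{equation}\label{repr}
x=x^B+\sum_{j\notin B}x_jr^j.
\end{equation}

1. By (\ref{sum}), (\ref{cramer}) and (\ref{repr}),
$$x_i\le\frac{d_b}D+(qD-1)\frac\Delta D=q\Delta+\frac{d_b-\Delta}D.$$
If $d_b\ge\Delta$, the right side is at most $d_b+(q-1)\Delta$. If $d_b<\Delta$, it is less than $q\Delta$, so the integer $x_i$ is at most $(\Delta-1)+(q-1)\Delta$. This proves (\ref{max}).

2. Each of the vectors $x^B$ and $r^j$ has at most $m+1$ nonzero coordinates. By (\ref{cramer}), its $\ell_p$-norm is at most $(m+1)^{1/p}d/D$. The coefficients in (\ref{repr}) are nonnegative, and their sum $1+\sum_{j\notin B}x_j$ is at most $qD$. This proves (\ref{lp}). \qed

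\medskip
The following examples show that the bounds are sharp. The equation $x_1-\Delta x_2=\beta$, where $\beta\ge\Delta\ge1$, has the nonnegative integer solutions $x=(\beta+(q-1)\Delta,\ q-1)$, $q\ge1$, and $q(x)=q$. They give equality in the first inequality of (\ref{max}), and in both if $\beta=\Delta$. The equation $x_1-\Delta x_2=-1$ has the solutions $x=(q\Delta-1,\ q)$, $q\ge1$, again with $q(x)=q$. Hence the term $\Delta-1$ in (\ref{max}) cannot be lowered, and neither can the right side of (\ref{sum}).

For (\ref{lp}), take an integer $t\ge2$ and the system
$$(t-1)x_1-tx_2=1,\qquad x_i-x_2=0\quad(3\le i\le m+1).$$
The maximal minors of $A$ have absolute values $t$ and $t-1$, and $d_b=1$, so $d=t$. The set $M$ consists of the points
$$(t-1,t-2,\dots,t-2)+\tau(t,t-1,\dots,t-1),\qquad\tau=0,1,2,\dots$$
At the vertex $\tau=0$ we have $\|x\|_p/d\to(m+1)^{1/p}$ as $t\to\infty$. So the constant is optimal even if only one small solution is required.
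\bigskip

\centerline{\bf Corollaries}
\medskip

Put $P=\{x\in\mathbf R^n\mid Ax=b,\ x\ge0\}$ and $K=\{u\in\mathbf R^n\mid Au=0,\ u\ge0\}$. We use the standard fact that $P$ and $\conv(M)$ are polyhedra, each equal to the convex hull of its vertices plus $K$; see [4, Chapter 8 and Theorem 16.1].

The first corollary concerns inequalities in $n$ variables of unrestricted sign. Theorem 17.1 of [4] gives it with $(n+1)\delta$ in place of $\delta$.

\begin{corollary}
Let $C\in\mathbf Z^{m\times n}$ be nonzero, let $c\in\mathbf Z^m$, and let $\delta$ be the largest absolute value of a minor, of any order, of $(C\;c)$. If $Y=\{y\in\mathbf Z^n\mid Cy\le c\}$ is nonempty, then
$$\conv(Y)=\conv(Y_0)+\{y\in\mathbf R^n\mid Cy\le0\}$$
for some $Y_0\subseteq Y\cap[-\delta,\delta]^n$. In particular, all vertices of $\conv(Y)$ lie in $[-\delta,\delta]^n$.
\end{corollary}

\begin{proof}
Take $A=(C\;\,{-C}\;\,I_m)$ and $b=c$. Every $m\times m$ minor of $(A\;b)$ is $0$, $\pm1$, or a minor of $(C\;c)$ up to sign. Thus $d\le\delta$. The linear map $(y',y'',s)\mapsto y'-y''$ takes $M$ onto $Y$, and $K$ onto the cone $Cy\le0$. Let $Y_0$ be the image of the vertex set of $\conv(M)$. By Theorem 1, at each vertex both $y'$ and $y''$ lie in $[0,\delta]^n$.
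\end{proof}

The single inequality $y\le\delta$ shows that this bound is attained. The next two estimates do not involve $b$.

\begin{corollary}
Let $x$ be a vertex of $\conv(M)$.

{\rm(a)} There is a convex combination $v$ of vertices of $P$ with $0\le x_i-v_i\le\Delta-1$ for all $i\in N$.

{\rm(b)} There is a vertex $v$ of $P$ with $|x_i-v_i|\le2(\Delta-1)$ for all $i\in N$.
\end{corollary}

\begin{proof}
By Theorem 2 there is a basis with $\sum_{j\notin B}x_j\le D-1$.

(a) Write $x=v+u$, where $v$ is a convex combination of vertices of $P$ and $u\in K$. Then $0\le u\le x$ and $u=\sum_{j\notin B}u_jr^j$. By (\ref{cramer}), $u_i\le(D-1)\Delta/D\le\Delta-1$.

(b) Choose a vertex $v$ that minimizes $\sum_{j\notin B}v_j$ over $P$. Since $x\in P$, the minimum is at most $D-1$. Hence $\sum_{j\notin B}|x_j-v_j|\le2(D-1)$. Now apply (\ref{cramer}) to $x-v=\sum_{j\notin B}(x_j-v_j)r^j$.
\end{proof}

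Part (a) is attained for $x_1-\Delta x_2=-1$. In part (b) we do not claim that $x$ and $v$ are optimal for the same objective function.

Finally, Borosh [12] proved that if $Ax=0$ has a nonzero nonnegative integer solution, then it has one with coordinates at most $\Delta$. This also extends to all vertices.

\begin{corollary}
Let $M_0$ be the set of nonzero integer points of $K$, and let $h$ be a vertex of $\conv(M_0)$. Then for some basis $B$ the point $h$ is a convex combination of $0$ and the vectors $Dr^j$, $j\notin B$. In particular, $h_i\le\Delta$ for all $i\in N$.
\end{corollary}

\begin{proof}
Choose $l$ with $h_l>0$, and let $e_l$ be the $l$th unit vector. Then $x=h-e_l$ is a nonnegative integer solution of $Ax=-a_l$. If $x+z$ and $x-z$ are also such solutions, then $h\pm z\in M_0$, and so $z=0$. Thus $q(x)=1$, and Theorem 2 gives a basis with $\sum_{j\notin B}h_j\le D$. It remains to write $h=\sum_{j\notin B}(h_j/D)\,Dr^j$ and to use (\ref{cramer}).
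\end{proof}

A conjecture of Henk, Kuhlmann and Weismantel [13], in the form discussed in [9], asserts that every element of the Hilbert basis of $K$ lies in the convex hull of the vectors $\pm Dr^j$ taken over all bases. Corollary 3 confirms it for those elements that are vertices of $\conv(M_0)$. Our argument does not settle the conjecture for the remaining elements. Nor does it decide whether $x_i\le d$ for every componentwise minimal $x\in M$ when $m\ge3$.
\bigskip

\centerline{\bf References}
\medskip

1. Borosh I., Treybig L.~B. Bounds on positive integral solutions of linear Diophantine equations. Proc. Amer. Math. Soc. 55 (1976), 299--304.

2. Veselov S.~I. Bounds for solution of linear diophantine equations. arXiv:0806.4966 (2008). See also Diskretn. Anal. Issled. Oper., Ser.~1, 8:1 (2001), 17--22 (Russian).

3. von zur Gathen J., Sieveking M. A bound on solutions of linear integer equalities and inequalities. Proc. Amer. Math. Soc. 72 (1978), 155--158.

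4. Schrijver A. Theory of Linear and Integer Programming. Wiley, Chichester, 1986.

5. Celaya M., Kuhlmann S., Paat J., Weismantel R. Proximity and flatness bounds for linear integer optimization. Math. Oper. Res. 49 (2024).

6. Aliev I., Averkov G., Jones W., Oertel T. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579.

7. Kuhlmann S., Weismantel R. A threshold number for the shortest vector problem in the infinity norm. arXiv:2508.02249 (revised version).

8. Lambert J.-L. Une borne pour les g\'en\'erateurs des solutions enti\`eres positives d'une \'equation diophantienne lin\'eaire. C. R. Acad. Sci. Paris, S\'er. I, 305 (1987), 39--40.

9. Kuhlmann S., Xu L. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052.

10. Gomory R.~E. Some polyhedra related to combinatorial problems. Linear Algebra Appl. 2 (1969), 451--558.

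11. Gribanov D.~V., Malyshev D.~S., Shumilov I.~A. On a simple connection between $\Delta$-modular ILP and LP, and a new bound on the number of integer vertices. arXiv:2203.03907.

12. Borosh I. A sharp bound for positive solutions of homogeneous linear Diophantine equations. Proc. Amer. Math. Soc. 60 (1976), 19--21.

13. Henk M., Kuhlmann S., Weismantel R. On lattice width of lattice-free polyhedra and height of Hilbert bases. arXiv:2110.02893.

\end{document}
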